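\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\LF}{L^2_{\mathbb{F}}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\supp}{supp}

\title{\Large A short proof of null controllability for stochastic complex Ginzburg-Landau equations with Lipschitz nonlinearities}
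\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the global null controllability results of Zhang, Gao and Yuan for stochastic complex Ginzburg-Landau equations with globally Lipschitz nonlinearities. The forward equation has a localized drift control and a diffusion control on the whole domain. The backward equation has one localized control. Both are treated with a single deterministic Carleman estimate, which we prove, followed by a conditional expectation and a contraction. For the backward equation we assume that the $C^1_tW^{2,\infty}_x$ norm of the principal coefficients is bounded in the sample point, as the original proof implicitly does. An example shows that square integrability of this norm is not enough. For the forward equation the norm need only be finite.
\end{abstract}

\noindent{\it Key Words: null controllability, stochastic Ginzburg-Landau equation, Carleman estimate, conditional expectation}

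\section{Introduction and Main Results}

The complex Ginzburg-Landau equation is a standard model for superconductivity, pattern formation and nonlinear waves \cite{AK}. Random forcing turns it into a stochastic partial differential equation. Zhang, Gao and Yuan \cite{ZGY} studied the null controllability of its forward and backward semilinear versions. The aim of this paper is to reach their two main theorems by a much shorter route.

Fix $T>0$, a bounded domain $G\subset\mathbb{R}^n$ with $C^4$ boundary $\Gamma$, and a nonempty open set $G_0\subset G$ with indicator function $\chi$. Write $Q=(0,T)\times G$ and $\Sigma=(0,T)\times\Gamma$. Functions are complex-valued, the dot product on $\mathbb{C}^n$ is bilinear, and $v_j=\partial v/\partial x_j$.

Let $B$ be a one-dimensional Brownian motion on a complete probability space $(\Omega,\cF,\PP)$, and let $\{\cF_t\}$ be its augmented natural filtration. In particular $\cF_0$ is trivial. Adapted processes are taken to be progressively measurable. We write $\LF$ for spaces of square integrable adapted processes, and set
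\[
\mathcal{H}_T=\LF(\Omega;C([0,T];L^2(G)))\cap\LF(0,T;H^1_0(G)).
\]

Let $a>0$, $b\in\mathbb{R}$ and $\cA y=\dv(A\nabla y)$, where $A=(a^{jk}(\omega,t,x))$. The forward system is
\begin{equation}\label{fwd}
\left\{\begin{aligned}
&\dd y-(a+\ii b)\cA y\,\dd t=[f(y)+\chi h]\,\dd t+[g(y)+H]\,\dd B(t)\quad\text{in }Q,\\
&y=0\ \text{ on }\Sigma,\qquad y(0)=y_0\ \text{ in }G,
\end{aligned}\right.
\end{equation}
and the backward system is
\begin{equation}\label{bwd}
\left\{\begin{aligned}
&\dd y+(a-\ii b)\cA y\,\dd t=[\Upsilon(y,Y)+\chi h]\,\dd t+Y\,\dd B(t)\quad\text{in }Q,\\
&y=0\ \text{ on }\Sigma,\qquad y(T)=y_T\ \text{ in }G.
\end{aligned}\right.
\end{equation}
The functions $f,g,\Upsilon$ also depend on $(\omega,t,x)$, in a measurable and adapted way. We use the following assumptions, in which $s_0,\kappa>0$ are constants.
\begin{itemize}
\item[$(\mathbf{A_1})$] $A$ is adapted, real and symmetric, $A\ge s_0I$, and
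\[
N(\omega):=\|A(\omega)\|_{C^1([0,T];W^{2,\infty}(G))}
\]
is an almost surely finite random variable.
\item[$(\mathbf{A_2})$] $f(0)=0$ and $|f(y)-f(y')|\le\kappa|y-y'|$ for $y,y'\in\mathbb{C}$. Moreover, $g(y)\in\LF(0,T;L^2(G))$ whenever $y\in\mathcal{H}_T$.
\item[$(\mathbf{A_3})$] $\Upsilon(0,0)=0$ and $|\Upsilon(y,Y)-\Upsilon(y',Y')|\le\kappa(|y-y'|+|Y-Y'|)$ for $y,y',Y,Y'\in\mathbb{C}$.
\end{itemize}

\begin{remark}\label{wp}
The equations are understood in $H^{-1}(G)$. If $g$ is Lipschitz in $y$, then \eqref{fwd} has at most one solution in $\mathcal{H}_T$, by It\^o's formula and Gronwall's inequality. If $(A_1)$ and $(A_3)$ hold and $A$ is bounded, the standard theory gives a unique solution $(y,Y)\in\mathcal{H}_T\times\LF(0,T;L^2(G))$ of \eqref{bwd} for all square integrable data (see \cite[Chapter 4]{LZ}).
\end{remark}

For deterministic semilinear parabolic equations, null controllability follows from the Carleman estimates of Fursikov and Imanuvilov \cite{FI} and a compactness argument. Complex principal parts were treated by Fu \cite{Fu} and by Rosier and Zhang \cite{RZ}. For linear stochastic equations, we refer to Tang and Zhang \cite{TZ} and Liu \cite{Liu} in the parabolic case, and to Fu and Liu \cite{FL} in the Ginzburg-Landau case.

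Compactness is not available for semilinear stochastic equations. Hern\'andez-Santamar\'ia, Le Balc'h and Peralta \cite{HLP} replaced it by a contraction, whose constant is small when the Carleman parameter is large. They used a stochastic Carleman estimate with the weights of \cite{BEG}, which do not vanish at the initial time. The same scheme is followed in \cite{ZGY} and, for degenerate equations, in \cite{YZ}. More recently, L\"u and Wang \cite{LW} controlled linear forward equations by taking conditional expectations of non-adapted pathwise controls. Their framework concerns a deterministic generator with a bounded random perturbation. The works \cite{ZGY,HLP,LW} are the closest to the present one.

We prove the following two theorems.

\begin{theorem}\label{thmF}
Assume $(A_1)$ and $(A_2)$. For every $y_0\in L^2_{\cF_0}(\Omega;L^2(G))$ there are $h\in\LF(0,T;L^2(G_0))$ and $H\in\LF(0,T;L^2(G))$ for which \eqref{fwd} has a solution $y\in\mathcal{H}_T$ with $y(T)=0$ almost surely.
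\end{theorem}

\begin{theorem}\label{thmB}
Assume $(A_1)$, $(A_3)$ and $N\in L^\infty(\Omega)$. For every $y_T\in L^2_{\cF_T}(\Omega;L^2(G))$ there is $h\in\LF(0,T;L^2(G_0))$ for which the solution of \eqref{bwd} satisfies $y(0)=0$ almost surely.
\end{theorem}

The strategy is to reduce both theorems to one deterministic problem. We multiply an uncontrolled solution by a cutoff in time, so that it takes the required values at both ends. The resulting error in the equation vanishes near $t=0$ and $t=T$. It remains to find a correction that is zero at both ends. For this problem the direction of time is irrelevant, and the classical weights of \cite{FI} suffice. We solve its linear version without regard to adaptedness and then take conditional expectations. This creates a martingale term, which supplies $H$ in \eqref{fwd} and is part of $Y$ in \eqref{bwd}. A contraction takes care of the nonlinearity.

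The proof in \cite{ZGY} uses a stochastic weighted identity, a stochastic Carleman estimate with modified weights, a second Carleman estimate with mirrored weights, and the limits of two families of penalized control problems. Here these are replaced by one deterministic estimate, one application of the Riesz theorem, and martingale representation.

\begin{remark}\label{hyp}
Theorem \ref{thmF} contains \cite[Theorem 1.1]{ZGY}. Our condition on $g$ is hypothesis $(H_4)$ of that paper, as it is used in \cite[Remark 1.2]{ZGY}. The hypotheses printed there also include $\EE N^2<\infty$ and a common modulus of continuity for the functions $A(\omega,t,\cdot)$. Theorem \ref{thmF} needs neither.

Theorem \ref{thmB} is \cite[Theorem 1.2]{ZGY} with $N\in L^\infty(\Omega)$ in place of the printed condition $N\in L^2(\Omega)$. The proof in \cite{ZGY} also relies on this bound, since it takes the Carleman parameters and constants to be independent of $\omega$. Proposition \ref{counter} shows that the statement with only $N\in L^2(\Omega)$ is false. That example is not used in the proofs of the two theorems.
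\end{remark}

\begin{remark}
Several ingredients are borrowed. The contraction for a large Carleman parameter comes from \cite{HLP}. The conditional expectation step is the adapted lifting of \cite{LW}, and Lemma \ref{proj} is a variational form of \cite[Lemma 2.3]{LW}. The use of a deterministic Carleman estimate for backward equations, with a weighted It\^o estimate for $Y$, goes back to \cite{Liu} and appears in \cite{HLP,ZGY}. The time cutoff and the duality argument are classical in deterministic control. Finally, Theorem \ref{carl} is a variant of \cite[Theorem 4.1]{Fu}; see also \cite{RZ}. We include a short proof by the usual splitting into symmetric and skew-symmetric parts, so no Carleman estimate or controllability result is quoted.
\end{remark}

Section 2 contains the Carleman estimate and the proof of Theorem \ref{thmF}. Section 3 proves Theorem \ref{thmB}. The example is in the appendix.

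\section{Controllability of the semilinear forward equation}

Fix $R$ such that the event $\Omega'=\{N\le R\}$ has positive probability. Let $c\in\mathbb{C}$ satisfy $\re c\ne0$, and put
\[
P=\partial_t-c\cA,\qquad P^*=-\partial_t-\bar c\cA .
\]
We shall take $c=a+\ii b$ for \eqref{fwd} and $c=-(a-\ii b)$ for \eqref{bwd}. Define
\begin{align*}
\cV&=L^2(0,T;H^1_0(G))\cap H^1(0,T;H^{-1}(G)),\\
\cW&=L^2(0,T;H^2(G)\cap H^1_0(G))\cap H^1(0,T;L^2(G)).
\end{align*}
The inner product and norm of $L^2(Q)$ are $(\cdot,\cdot)_Q$ and $\|\cdot\|_Q$. Those of $L^2(\Omega\times Q)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. In Sections 2 and 3, the constants $C$ and those in $O(\cdot)$ depend only on $G,G_0,T,c,s_0,R$.

\subsection{A deterministic Carleman estimate}

By the construction in \cite[Lemma 1.1]{FI}, there is $\psi\in C^4(\overline G)$ with $0<\psi\le1$ in $G$, $\psi=0$ on $\Gamma$, and $\nabla\psi\neq0$ on $\overline G\setminus G_0$. For $\lambda,\mu\ge1$ set
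\[
\xi=\frac{\lambda e^{\mu\psi}}{t^2(T-t)^2},\qquad
\ell=\frac{\lambda(e^{\mu\psi}-e^{2\mu})}{t^2(T-t)^2},\qquad
\theta=e^{\ell},\qquad \rho=\theta^{-1}\xi^{-3/2}.
\]
The functions $\theta$ and $\rho^{-1}$ are bounded and vanish to infinite order at $t=0,T$. We have $\xi\ge16\lambda/T^4$ and $|\xi_t|+|\ell_t|\le2Te^{2\mu}\lambda^{-1/2}\xi^{3/2}$. Hence there is $\lambda_0(\mu)\ge1$ such that, for $\lambda\ge\lambda_0(\mu)$,
\begin{equation}\label{wts}
\nabla\ell=\nabla\xi=\mu\xi\nabla\psi,\qquad \xi\ge\mu,\qquad |\xi_t|+|\ell_t|\le\xi^{3/2}.
\end{equation}

\begin{theorem}\label{carl}
Assume $(A_1)$. There is $\mu\ge1$, depending only on $G,G_0,T,c,s_0,R$, such that for all $\lambda\ge\lambda_0(\mu)$, $\omega\in\Omega'$ and $z\in\cW$,
\begin{equation}\label{carlest}
\|\rho^{-1}z\|_Q\le C\big(\|\theta P^*z\|_Q+\|\chi\rho^{-1}z\|_Q\big).
\end{equation}
\end{theorem}

\begin{proof}
By density we may assume that $z\in C^2(\overline Q)$ and $z=0$ on $\Sigma$.

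\medskip\noindent{\bf Step 1. Conjugation.}
Write $1/\bar c=\alpha+\ii\beta$ with $\alpha,\beta$ real. Put $v=\theta z$ and
\[
p=A\nabla\psi\cdot\nabla\psi,\quad q=\mu^2\xi^2p,\quad X=\mu\xi A\nabla\psi,\quad Dv=2X\cdot\nabla v+(\dv X)v.
\]
Then $\theta\cA z=\cA v-Dv+qv$ and $\theta z_t=v_t-\ell_tv$. Therefore
\[
\bar c^{\,-1}(\ell_tv-\theta P^*z)=I_1+I_2,\qquad I_1=\ii\beta v_t+\cA v+qv,\quad I_2=\alpha v_t-Dv.
\]
All error terms will be bounded by
\[
\cR=\int_Q\big(\mu\xi|\nabla v|^2+\mu^3\xi^3|v|^2\big),
\]
which also dominates $\int_Q\mu^2\xi^2|v||\nabla v|$. From \eqref{wts} we get
\begin{equation}\label{upper}
2\re(I_1,I_2)_Q\le\|I_1+I_2\|_Q^2\le C\|\theta P^*z\|_Q^2+C\cR,
\end{equation}
as well as $|q_t|\le C\mu^2\xi^3$ and $|X_t|+|\nabla\dv X|\le C\mu^2\xi^2$.

\medskip\noindent{\bf Step 2. The cross product.}
We split $\re(I_1,I_2)_Q$ into four terms. No boundary terms arise at $t=0,T$. First, since $\re(\ii\beta v_t,\alpha v_t)_Q=0$,
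\[
\re(I_1,\alpha v_t)_Q=\frac\alpha2\int_Q\big(A_t\nabla v\cdot\nabla\bar v-q_t|v|^2\big)=O(\cR).
\]

Second, $D$ is skew-symmetric on functions that vanish on $\Sigma$. Integration by parts in $t$ thus gives
\[
(v_t,Dv)_Q=(Dv,v_t)_Q-\big(v,\,2X_t\cdot\nabla v+(\dv X_t)v\big)_Q .
\]
Taking imaginary parts, we find
\[
-\re(\ii\beta v_t,Dv)_Q=\beta\im(v_t,Dv)_Q=-\beta\im(v,X_t\cdot\nabla v)_Q=O(\cR).
\]

Third, $\re(v\overline{Dv})=\dv(X|v|^2)$, so
\[
-\re(qv,Dv)_Q=\int_Q(X\cdot\nabla q)|v|^2=2\mu^4\int_Qp^2\xi^3|v|^2+O(\cR).
\]

Fourth, let $\nu$ be the outer normal and $J=\int_\Sigma(X\cdot\nu)(A\nu\cdot\nu)|\partial_\nu v|^2$. On $\Sigma$ we have $\nabla v=(\partial_\nu v)\nu$ and $X\cdot\nu=\mu\xi(\partial_\nu\psi)A\nu\cdot\nu\le0$. Hence $J\le0$, and Green's formula gives
\[
-\re(\cA v,Dv)_Q=-2J+\int_Q\re\big(A\nabla v\cdot\nabla\overline{Dv}\big).
\]
By the product rule, the last integrand equals
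\begin{align*}
&\dv\big((A\nabla v\cdot\nabla\bar v)X\big)+2\re\sum_{j,k,l}a^{jk}X^l_kv_j\bar v_l\\
&\qquad-\sum_{j,k,l}X^la^{jk}_lv_j\bar v_k+\re\big(\bar vA\nabla v\cdot\nabla\dv X\big).
\end{align*}
The first term integrates to $J$, and the last two integrate to $O(\cR)$. Since $X^l_k=\mu^2\xi\psi_k(A\nabla\psi)^l+O(\mu\xi)$, the second term equals $2\mu^2\xi|A\nabla\psi\cdot\nabla v|^2+O(\mu\xi|\nabla v|^2)$. Thus $-\re(\cA v,Dv)_Q\ge-C\cR$.

Adding the four terms and using \eqref{upper}, we obtain
\begin{equation}\label{main}
\mu^4\int_Qp^2\xi^3|v|^2\le C\|\theta P^*z\|_Q^2+C\cR .
\end{equation}

\medskip\noindent{\bf Step 3. Absorption.}
Let $w=\mu\xi\theta^2$, so that $|w_t|\le C\xi^2w$ and $|\nabla w|\le C\mu\xi w$. Multiplying $P^*z$ by $w\bar z$ and integrating, we get
\[
(\re c)\int_QwA\nabla z\cdot\nabla\bar z
=\re\int_Q\bar z\big(wP^*z-\bar cA\nabla z\cdot\nabla w\big)-\frac12\int_Qw_t|z|^2 .
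\]
Since $\re c\ne0$, ellipticity and Young's inequality yield
\[
\int_Qw|\nabla z|^2\le C\|\theta P^*z\|_Q^2+C\mu^3\int_Q\xi^3|v|^2 .
\]
The same bound holds for $\cR$, because $|\nabla v|\le\theta|\nabla z|+C\mu\xi|v|$. Insert it in \eqref{main} and use $1\le C(p^2+\chi)$. This gives
\[
\mu^4\int_Q\xi^3|v|^2\le C\|\theta P^*z\|_Q^2+C\mu^4\int_Q\chi\xi^3|v|^2+C\mu^3\int_Q\xi^3|v|^2 .
\]
Fix $\mu$ so large that the last term is absorbed. As $\xi^{3/2}v=\rho^{-1}z$, we have proved \eqref{carlest}.
\end{proof}

\subsection{The proof of Theorem \ref{thmF}}

From now on $\mu$ is fixed and $\lambda\ge\lambda_0(\mu)$. Functions on $\Omega'$ are extended by zero to $\Omega$.

We use the following standard fact. If $\re c>0$, $\Phi\in L^2(\Omega'\times Q)$ and $u_0\in L^2(G)$, then the problem $Pu=\Phi$, $u(0)=u_0$ has a unique solution in $L^2(\Omega';\cV)$. If $u_0=0$, the solution lies in $L^2(\Omega';\cW)$. This follows from the Galerkin method, which also gives measurability in $\omega$: one tests $Pu$ against $u$ and $c^{-1}Pu$ against $u_t$, and applies elliptic regularity. By time reversal, the same holds for $P^*$ with data at $t=T$. If $\re c<0$, the two endpoints exchange roles.

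Our sources belong to the Hilbert space
\[
\mathscr{S}=\{F\in L^2(\Omega'\times Q):\ \|\rho F\|<\infty\},
\]
with norm $\|\rho F\|$. They need not be adapted. Every element of $L^2(\Omega'\times Q)$ that vanishes for $t$ outside a fixed compact subset of $(0,T)$ lies in $\mathscr S$.

\begin{theorem}\label{lin}
There is a linear map $F\mapsto(u_F,h_F)$ from $\mathscr{S}$ to $L^2(\Omega';\cW)\times L^2(\Omega'\times Q)$ such that
\begin{equation}\label{linest}
Pu_F=F+\chi h_F,\quad u_F(0)=u_F(T)=0,\quad \|\theta^{-1}u_F\|+\|\rho h_F\|\le C\|\rho F\|.
\end{equation}
In particular, $\|\rho u_F\|\le C\lambda^{-3/2}\|\rho F\|$.
\end{theorem}

\begin{proof}
Square \eqref{carlest} and integrate over $\Omega'$. It follows that
\[
(\theta P^*z,\,-\chi\rho^{-1}z)\longmapsto\langle F,z\rangle,\qquad z\in L^2(\Omega';\cW),
\]
is a well-defined antilinear functional on a subspace of $L^2(\Omega'\times Q)^2$, with norm at most $C\|\rho F\|$. Let $(U_1,U_2)$ be its Riesz representative in the closure of this subspace. Then $u=\theta U_1$ and $h=\rho^{-1}U_2$ depend linearly on $F$ and obey the bound in \eqref{linest}. They satisfy $\langle u,P^*z\rangle=\langle F+\chi h,z\rangle$ for all $z\in L^2(\Omega';\cW)$.

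Suppose that $\re c>0$, and let $\tilde u\in L^2(\Omega';\cW)$ solve $P\tilde u=F+\chi h$, $\tilde u(0)=0$. Integration by parts gives
\[
\langle u-\tilde u,P^*z\rangle=\EE\int_G\tilde u(T)\overline{z(T)}\,\dd x .
\]
Choosing $z$ with $P^*z=u-\tilde u$ and $z(T)=0$, we get $u=\tilde u$. Choosing $z=\tilde u$, we then get $u(T)=0$. If $\re c<0$, exchange the endpoints. The last assertion follows from $\xi\ge16\lambda/T^4$.
\end{proof}

We next restore adaptedness. Let $\Pi$ be the conditional expectation on $\Omega\times Q$ with respect to the product of the progressive $\sigma$-field and the Borel $\sigma$-field of $G$. Thus $(\Pi u)(t)=\EE[u(t)\,|\,\cF_t]$ for almost every $t$. The operator $\Pi$ commutes with spatial derivatives and with multiplication by adapted factors. In particular, $\|w\Pi u\|\le\|wu\|$ for every deterministic weight $w$.

\begin{lemma}\label{proj}
Let $u\in L^2(\Omega';\cV)$ and $Pu=\Phi\in L^2(\Omega'\times Q)$. Then $y(t)=\EE[u(t)\,|\,\cF_t]$ has a version in $\mathcal{H}_T$, and
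\begin{equation}\label{projeq}
\dd y=(c\cA y+\Pi\Phi)\,\dd t+Y\,\dd B(t)
\end{equation}
for a unique $Y\in\LF(0,T;L^2(G))$, which depends linearly on $u$.
\end{lemma}

\begin{proof}
The field $A\nabla u$ is square integrable, because $u$ vanishes off $\Omega'$. Since $A$ is adapted, $\Pi(A\nabla u)=A\nabla\Pi u$. Hence $\Psi:=c\cA\Pi u+\Pi\Phi$ belongs to $\LF(0,T;H^{-1}(G))$, and $\Psi(t)=\EE[u_t(t)\,|\,\cF_t]$ for almost every $t$. For $s<t$, the tower property gives
\[
\EE\Big[y(t)-y(s)-\int_s^t\Psi(r)\,\dd r\,\Big|\,\cF_s\Big]
=\EE\Big[\int_s^t\big(u_t(r)-\Psi(r)\big)\dd r\,\Big|\,\cF_s\Big]=0 .
\]
So $y(t)-\int_0^t\Psi$ is a square integrable martingale in $H^{-1}(G)$. The martingale representation theorem gives \eqref{projeq} for a version of $y$, with a unique $Y\in\LF(0,T;H^{-1}(G))$. Also $y=\Pi u\in\LF(0,T;H^1_0(G))$.

Let $\pi_k$ be the projection onto the first $k$ Dirichlet eigenfunctions of the Laplacian. The finite-dimensional It\^o formula for $\|\pi_ky\|_{L^2(G)}^2$ gives
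\[
\|\pi_kY\|^2\le\EE\|u(T)\|_{L^2(G)}^2+2\,\EE\int_0^T\|\Psi\|_{H^{-1}(G)}\|y\|_{H^1_0(G)}\,\dd t .
\]
Letting $k\to\infty$, we get $Y\in\LF(0,T;L^2(G))$. Finally, a process in $\LF(0,T;H^1_0(G))$ with square integrable initial value and diffusion in $L^2(G)$, and square integrable drift in $H^{-1}(G)$, belongs to $\mathcal{H}_T$ \cite[Theorem 4.2.5]{LR}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thmF}]
Take $c=a+\ii b$. Note that $y_0$ is deterministic.

\medskip\noindent{\bf Step 1. The nonlinearity.}
Let $M=\Pi\mathbf{1}_{\Omega'}$, and put $M^{-1}=0$ where $M=0$. For $u\in L^2(\Omega'\times Q)$ define
\[
\cN(u)=\mathbf{1}_{\Omega'}M^{-1}f(\Pi u).
\]
(If $N$ is bounded, one can take $\Omega'=\Omega$, and then $\cN(u)=f(\Pi u)$.) The conditional Cauchy-Schwarz inequality gives $|\Pi u|^2\le M\,\Pi|u|^2$. Consequently,
\begin{equation}\label{lip}
\Pi|\cN(u)-\cN(u')|^2=M^{-1}|f(\Pi u)-f(\Pi u')|^2\le\kappa^2\,\Pi|u-u'|^2 .
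\end{equation}
Thus $\cN$ is $\kappa$-Lipschitz in every $L^2$ norm with a deterministic weight. Moreover $\cN(0)=0$. Since $\Pi u=0$ where $M=0$, we also have $\Pi\cN(u)=f(\Pi u)$.

Let $\hat u\in L^2(\Omega';\cV)$ solve the uncontrolled problem
\[
P\hat u=\cN(\hat u),\qquad \hat u(0)=\mathbf{1}_{\Omega'}\,y_0/\PP(\Omega').
\]
It exists by Picard iteration, using \eqref{lip} and the energy inequality $2\kappa\|e^{-2\kappa t}u\|\le\|e^{-2\kappa t}Pu\|$, which holds when $u(0)=0$.

\medskip\noindent{\bf Step 2. The fixed point.}
Fix $\eta\in C^\infty([0,T])$ equal to $1$ near $0$ and to $0$ near $T$. For $F\in\mathscr{S}$ put
\[
\cT F=\cN(\eta\hat u+u_F)-\eta\cN(\hat u)-\eta'\hat u .
\]
The function $\cT0$ vanishes near $t=0$ and $t=T$, so it belongs to $\mathscr{S}$. By \eqref{lip} and Theorem \ref{lin},
\[
\|\rho(\cT F-\cT F')\|\le\kappa\|\rho u_{F-F'}\|\le C\kappa\lambda^{-3/2}\|\rho(F-F')\| .
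\]
For large $\lambda$, the map $\cT$ is therefore a contraction of $\mathscr{S}$. Let $F$ be its fixed point. Then $u=\eta\hat u+u_F$ satisfies
\[
Pu=\cN(u)+\chi h_F,\qquad u(0)=\hat u(0),\qquad u(T)=0 .
\]
Lemma \ref{proj} gives $y\in\mathcal{H}_T$ and $Y\in\LF(0,T;L^2(G))$ with
\[
\dd y=[c\cA y+f(y)+\chi\Pi h_F]\,\dd t+Y\,\dd B(t),\qquad y(0)=\EE\hat u(0)=y_0,\qquad y(T)=0 .
\]
The required controls are $h=\chi\Pi h_F$ and $H=Y-g(y)$.
\end{proof}

\section{Controllability of the semilinear backward equation}

In this section $N$ is bounded. We take $c=-(a-\ii b)$ and choose $R$ so that $\PP(\Omega')=1$. Since $\Upsilon$ depends on $Y$, we need one more estimate.

\subsection{A weighted estimate for the martingale term}

For $F\in\mathscr{S}$, let $(y_F,Y_F)$ be the pair that Lemma \ref{proj} associates with $u_F$. It depends linearly on $F$ and satisfies
\begin{equation}\label{yF}
\dd y_F=[c\cA y_F+\Pi F+\chi\Pi h_F]\,\dd t+Y_F\,\dd B(t),\qquad y_F(0)=y_F(T)=0 .
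\end{equation}

\begin{lemma}\label{Yest}
For $\lambda\ge\lambda_0(\mu)$ and $F\in\mathscr S$, we have $\|\rho y_F\|+\|\rho Y_F\|\le C\lambda^{-1/2}\|\rho F\|$.
\end{lemma}

\begin{proof}
Write $y=y_F$, $Y=Y_F$ and $\Phi=\Pi(F+\chi h_F)$. By \eqref{linest},
\[
\|\theta^{-1}y\|+\|\rho\Phi\|\le C\|\rho F\|,
\]
which implies the bound for $y$. For $k\ge1$, the weight $w=\min\{\rho^2,k\}$ is Lipschitz on $\overline Q$. By \eqref{wts}, it satisfies $|w_t|\le C\xi^2w$ and $|\nabla w|\le C\xi w$ almost everywhere. The drift in \eqref{yF} is $\Pi\partial_tu_F\in L^2(\Omega\times Q)$, so It\^o's formula applies to $\int_Gw|y|^2\,\dd x$. As $\re c=-a$, it gives
\begin{align*}
&\EE\int_Qw\big(|Y|^2+2aA\nabla y\cdot\nabla\bar y\big)\\
&\qquad=-\EE\int_Qw_t|y|^2+2\re\EE\int_Q\bar y\,\big(cA\nabla y\cdot\nabla w-w\Phi\big).
\end{align*}
Absorb the gradient by Young's inequality and use $w\le\rho^2$. Since $\rho\xi=\theta^{-1}\xi^{-1/2}$, we obtain
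\[
\EE\int_Qw|Y|^2\le C\big(\|\rho\xi y\|^2+\|\rho\xi^{-1}\Phi\|^2\big)\le C\lambda^{-1}\|\rho F\|^2 .
\]
Now let $k\to\infty$.
\end{proof}

\subsection{The proof of Theorem \ref{thmB}}

\begin{proof}[\bf Proof of Theorem \ref{thmB}]
Let $(\hat y,\hat Y)$ solve \eqref{bwd} with $h=0$; see Remark \ref{wp}. Fix $\eta\in C^\infty([0,T])$ equal to $0$ near $0$ and to $1$ near $T$. For $F\in\mathscr{S}$ put
\[
\cT F=\Upsilon(\eta\hat y+y_F,\ \eta\hat Y+Y_F)-\eta\Upsilon(\hat y,\hat Y)-\eta'\hat y .
\]
Again $\cT0$ vanishes near both endpoints, so $\cT0\in\mathscr{S}$. By $(A_3)$ and Lemma \ref{Yest},
\[
\|\rho(\cT F-\cT F')\|\le C\kappa\lambda^{-1/2}\|\rho(F-F')\| .
\]
For large $\lambda$, the map $\cT$ has a fixed point $F\in\mathscr{S}$. All values of $\cT$ are adapted, so $\Pi F=F$. By \eqref{yF}, the pair
\[
(y,Y)=(\eta\hat y+y_F,\ \eta\hat Y+Y_F)
\]
solves \eqref{bwd} with $h=\chi\Pi h_F$, and $y(0)=0$.
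\end{proof}

\appendix
\section{The bound on the coefficients in Theorem \ref{thmB}}

This appendix justifies the last claim of Remark \ref{hyp}. We use a theorem of Filonov \cite{Fil}: there are a H\"older continuous, real, symmetric, positive definite matrix function $A_*$ on $\mathbb{R}^3$, a real number $\Lambda$ and a nonzero $\phi\in C_c^\infty(\mathbb{R}^3)$ such that $-\dv(A_*\nabla\phi)=\Lambda\phi$.

\begin{proposition}\label{counter}
Let $n=3$, $T=a=1$ and $b=0$. There are balls $G_0\subset G$, a bounded $A$ satisfying $(A_1)$, and a linear $\Upsilon$ satisfying $(A_3)$ with the following properties. We have $\EE N^2<\infty$, and the functions $A(\omega,t,\cdot)$ have a common modulus of continuity. Nevertheless, for some $y_T\in L^2_{\cF_T}(\Omega;L^2(G))$, no $h\in\LF(0,T;L^2(G_0))$ gives $y(0)=0$ in \eqref{bwd}.
\end{proposition}

\begin{proof}
{\bf Step 1. The coefficients.}
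Choose balls with $\supp\phi\subset G$ and $\overline{G_0}\subset G\setminus\supp\phi$. Let $m$ and $m'$ range over $\{2^{2^k}:k\ge1\}$. Pick $S_m\in\cF_{m^{-2}}$ with $\PP(S_m)=m^{-7}$, and set
\[
S_m^+=\bigcup_{m'>m}S_{m'},\qquad E_m=S_m\setminus S_m^+\in\cF_{m^{-2}} .
\]
The events $E_m$ are disjoint, $\PP(S_m^+)\le2m^{-14}$, and $\frac12m^{-7}\le\PP(E_m)\le m^{-7}$.

Let $A_m$ be the mollification of $A_*$ at scale $1/m$. Let $\zeta:\mathbb{R}\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. On $E_m$ define
\[
A=I+\zeta(mt)(A_m-I),\qquad V=e^{-\ii mx_1}\mathbf{1}_{(m^{-2},2m^{-2})}(t).
\]
Outside all the $E_m$ put $A=I$ and $V=0$. Let $\Upsilon(y,Y)=-\overline Vy$. These coefficients are adapted. The matrix $A$ is bounded, elliptic and H\"older continuous in $x$, uniformly in $(\omega,t)$. Since $N\le Cm^3$ on $E_m$, we have $\EE N^2<\infty$.

Let $z$ solve $z_t=\cA z+Vz$, with $z=0$ on $\Sigma$ and deterministic $z(0)\in L^2(G)$. If $h$ gives $y(0)=0$, It\^o's formula shows that $\EE\int_Gy_T\overline{z(1)}\,\dd x=\langle\chi h,z\rangle$. If every $y_T$ admitted such a control, the uniform boundedness principle would give
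\begin{equation}\label{obs}
\EE\|z(1)\|_{L^2(G)}^2\le C\|\chi z\|^2
\end{equation}
for all these $z$. We show that \eqref{obs} fails for $z(0)=m^2e^{\ii mx_1}\phi$ as $m\to\infty$. Constants below do not depend on $m$. The energy estimate gives $\|z(t)\|_{L^2(G)}\le Cm^2$ for all $(\omega,t)$.

\medskip\noindent{\bf Step 2. Outside $E_m$.}
Let $r(t)=e^{t\Delta}z(0)$ be the Dirichlet heat flow, with kernel $K$. Domination by the Gaussian kernel and interior estimates for the heat equation give
\[
|\partial_{x_1'}^jK(t,x,x')|\le C_jt^{-(3+j)/2}e^{-|x-x'|^2/(C_jt)}
\]
for $0<t\le1$, $x\in G$ and $x'\in\supp\phi$. Integrating by parts $j$ times in $x_1'$, we get $r=O(m^{2-j})$ on $(0,1)\times G_0$ and $r(1/m)=O(m^{(7-j)/2})$ on $G$. With $j=15$, this yields
\begin{equation}\label{small}
\|\chi r\|_Q+\|r(1/m)\|_{L^2(G)}\le Cm^{-4}.
\end{equation}
If $m'<m$, then $(m')^{-2}\ge1/m$. Hence, outside $E_m\cup S_m^+$, we have $z=r$ for $t\le1/m$. By \eqref{small} and the energy estimate, this event contributes $O(m^{-8})$ to $\|\chi z\|^2$. The event $S_m^+$ contributes $O(m^4m^{-14})$.

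\medskip\noindent{\bf Step 3. On $E_m$.}
Here $z$ does not depend on $\omega$, and errors are measured in $L^2(G)$. For $t\le1/m$,
\begin{equation}\label{duh}
z(t)-r(t)=\int_0^te^{(t-s)\Delta}V(s)z(s)\,\dd s=O(1).
\end{equation}
The function $(\partial_t-\Delta)(m^2e^{-m^2t}e^{\ii mx_1}\phi)$ has norm $O(m)$ in $L^1(0,1;L^2(G))$. Therefore $r(t)=m^2e^{-m^2t}e^{\ii mx_1}\phi+O(m)$, and so
\[
Vz=m^2e^{-m^2t}\phi+O(m)\qquad\text{for }m^{-2}<t<2m^{-2}.
\]
By \eqref{small} and \eqref{duh}, $z(1/m)\to\sigma\phi$, where $\sigma=e^{-1}-e^{-2}$.

Put $z_*=\sigma e^{-\Lambda t}\phi$. For $t>1/m$,
\[
(\partial_t-\cA)(z-z_*)=\dv\big((A-A_*)\nabla z_*\big),
\]
and $\|(A-A_*)\nabla z_*\|_Q\to0$. The energy estimate gives
\[
\sup_{1/m\le t\le1}\|z(t)-z_*(t)\|_{L^2(G)}\to0 .
\]
Since $\chi z_*=0$, this limit together with \eqref{small} and \eqref{duh} shows that $\|\chi z\|_Q\to0$ on $E_m$. On the other hand, $z(1)\to z_*(1)\ne0$ there.

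By Steps 2 and 3, the right side of \eqref{obs} is $o(m^{-7})$, while the left side is at least a positive multiple of $m^{-7}$. This is a contradiction.
\end{proof}

\end{document}
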